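# A Short Proof of the Asymptotic Expansion of the Cross Validated Log Likelihood Criterion for Spectral Density Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Matsuda–Yajima–Tong expansion of the cross validated log likelihood (CVLL) criterion for constraints on a spectral density matrix. The series is stationary and Gaussian, with mean zero and a positive definite Lipschitz spectral density. The constraint is twice continuously differentiable, its parameter is estimated at rate $n^{-1/2}$, and the bandwidth lies between a positive power of $n$ and $o(n^{2/3})$. These conditions include the original ones. A change of measure makes the periodogram ordinates independent, after which one second order Taylor expansion suffices. For graphical models, the constant in the expansion is half the rank of an orthogonal projection.

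**Key Words.** multivariate time series; cross validation; periodogram; contiguity; Whittle likelihood; graphical modelling; consistency.

## 1 Introduction

Consider $n$ observations of an $r$-dimensional stationary time series with spectral density matrix $f(\lambda)$. Independence of sub-series, separability and conditional independence can each be written as an equation

$$G(\theta_0,f(\lambda))=f(\lambda),\qquad -\pi\le\lambda\le\pi, \tag{1}$$

for a known matrix-valued function $G$. Matsuda, Yajima and Tong call $G$ a *characterization*, and choose among characterizations by the CVLL criterion. We write MYT for their manuscript [9] and follow its theorem numbers. The journal version is [10].

The main result of MYT is their Theorem 2. For a Gaussian series satisfying (1), it shows that the criterion with bandwidth $m$ exceeds the Whittle criterion of the true density by $(n/2m)\mathrm{AMISE}(G)+o_p(n/m)$, with an explicit constant $\mathrm{AMISE}(G)$. Their Theorem 1 covers characterizations for which (1) fails, and their Theorem 3 evaluates the constant for graphs. Together these results give consistent graph selection.

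The proof in MYT uses a third order expansion and joint cumulants of dependent periodogram ordinates. It imports a uniform convergence rate from Matsuda and Yajima (2004) and four lemmas from an early version of Yajima and Matsuda (2009). The constant for graphs is obtained by differentiating the recursion of Wermuth and Scheidt (1977) and passing to the limit.

The purpose of this paper is to prove all three theorems without those tools. The theorems concern convergence in probability, so they may be proved under any law that has the same asymptotically negligible events as the true one. We choose a law under which the periodogram ordinates are exactly independent. Away from the frequencies $0$ and $\pi$, the ordinate left out is then independent of the estimate that it validates. The linear term of the criterion is negligible by orthogonality, and the quadratic term is close to its mean because distant summands are independent. The argument treats every dimension at once, and the change of measure is proved in full.

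The ingredients have precedents. Contiguity of the Whittle and Gaussian laws is due to Choudhuri, Ghosal and Roy (2004), and to Meier, Kirch and Meyer (2020, Theorem 4.2) for vector series. Golubev, Nussbaum and Zhou (2010) make a related comparison of Toeplitz and circulant covariances. Expanding a cross validated likelihood in its score and Hessian goes back to Stone (1977), and the orthogonality we use is that of Hoeffding (1948). Beltrão and Bloomfield (1987) and Robinson (1991) studied the CVLL for bandwidth choice. Hsieh and Hurvich (2026) note that the cross terms in its expansion have mean zero for Gaussian white noise.

For graphs we use the covariance selection map of Dempster (1972). According to Yajima and Matsuda (2009, Example 3), [10] also treats this map by the implicit function theorem. Our comparison of proofs is with the manuscript [9]. What is offered here is the combination of these ideas into a short proof.

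Section 2 defines the criterion, Section 3 states the expansions, and Section 4 treats graphical models. The proofs and two lemmas are in the Appendix.

## 2 The CVLL criterion

We write $A'$ for the transpose of $A$, $A^*$ for its conjugate transpose and $|A|$ for its Frobenius norm. The Hermitian $r\times r$ matrices form a real vector space $\mathcal H$ of dimension $r^2$. The density $f$ is regarded as a $2\pi$-periodic function on the real line.

Given observations $X_1,\dots,X_n\in\mathbb R^r$, put $N=[n/2]$, $\lambda_j=2\pi j/n$ and

$$W_j=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nX_te^{-it\lambda_j},\qquad I_j=W_jW_j^*,\qquad f_j=f(\lambda_j).$$

For an even bandwidth $m$, the leave-one-out estimate of $f_j$ is

$$\hat f_j=\frac1m\sum_{0<|k|\le m/2}I_{j+k}. \tag{2}$$

A characterization is an $\mathcal H$-valued function $G(\theta,y)$ defined near the curve $\{(\theta_0,f(\lambda))\}$ in $\mathbb R^q\times\mathcal H$, where $q=0$ is allowed. The matrix $g(\lambda)=G(\theta_0,f(\lambda))$ is taken to be positive definite, as the likelihood requires. With an estimator $\hat\theta$ of $\theta_0$ and $\hat g_j=G(\hat\theta,\hat f_j)$, the criterion is

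$$\mathrm{CVLL}(G)=\sum_{j=1}^N\left\{\log\det\hat g_j+\mathrm{tr}(I_j\hat g_j^{-1})\right\}. \tag{3}$$

It may be given any value when (3) is undefined, an event whose probability will be seen to tend to zero. All candidates are compared at the same bandwidth.

## 3 Asymptotic properties of the CVLL criterion

As in MYT, $G$ is in *Category II* if (1) holds and in *Category I* otherwise. We make the following assumptions.

**A1** $\{X_t\}$ is a stationary Gaussian process with mean zero.

**A2** $f(\lambda)$ is positive definite for every $\lambda$.

**A3** $f$ is Lipschitz continuous.

**A4** For some $\epsilon>0$, $m\ge n^\epsilon$ for all large $n$. Moreover, either $m=o(n^{2/3})$, or $f$ is twice continuously differentiable and $m=o(n^{4/5})$.

**A5** $\hat\theta-\theta_0=O_p(n^{-1/2})$.

**Remark.** MYT assume that $f$ is twice continuously differentiable and that $m$ has order $n^\beta$ with $1/2<\beta<2/3$. This implies A3 and A4. Their notation $m=O(n^\beta)$ has to be read as an exact order, since an upper bound alone permits $m<r$, which makes (2) singular. The zero mean is tacit in MYT, whose windows contain $I_0$, and explicit in Yajima and Matsuda (2009).

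**Theorem 1.** *Assume A1–A5, and let $G$ be continuously differentiable. Then*

$$\mathrm{CVLL}(G)=\sum_{j=1}^N(\log\det f_j+r)+\frac n{2\pi}\mathrm{KL}(f,g)+o_p(n), \tag{4}$$

*where* $\mathrm{KL}(f,g)=\int_0^\pi\{\mathrm{tr}(fg^{-1})-\log\det(fg^{-1})-r\}\,d\lambda$.

The integrand is continuous and nonnegative, and it vanishes only where $g=f$. This gives the first comparison.

**Corollary 1.** *Under the conditions of Theorem 1, let $G_1$ be in Category I and $G_2$ in Category II. Suppose that $g_1(-\lambda)=\overline{g_1(\lambda)}$, as for any spectral density of a real series. Then $P(\mathrm{CVLL}(G_1)>\mathrm{CVLL}(G_2))\to1$.*

Now let $G$ be in Category II, and let $D_\lambda$ be the derivative of $y\mapsto G(\theta_0,y)$ at $f(\lambda)$. Its complex linear extension has the form $(D_\lambda A)_{ab}=\sum_{\alpha,\beta}h_{ab,\alpha\beta}(\lambda)A_{\alpha\beta}$, where $h_{ab,\alpha\beta}=\partial G_{ab}/\partial y_{\alpha\beta}$. Define the quadratic form

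$$J_\lambda(A)=\mathrm{tr}\left[\{(D_\lambda A)f(\lambda)^{-1}\}^2\right]=\sum_{\alpha,\beta,\gamma,\nu}\mu_{\alpha\beta\gamma\nu}(\lambda)A_{\alpha\beta}A_{\gamma\nu}. \tag{5}$$

The coefficients are those of MYT,

$$\mu_{\alpha\beta\gamma\nu}=\sum_{a,b,e_1,e_2}h_{ae_1,\alpha\beta}\,h_{be_2,\gamma\nu}\,(f^{-1})_{e_1b}(f^{-1})_{e_2a}.$$

**Definition 1.** *$\mathrm{AMISE}(G)$ is the mean of the limiting distribution of*

$$R_n=\frac mn\sum_{j=1}^N\mathrm{tr}\left[\{(\hat g_j-f_j)f_j^{-1}\}^2\right].$$

**Theorem 2.** *Assume A1–A5, and let $G$ be in Category II and twice continuously differentiable. Then $R_n$ converges in probability to the constant*

$$\mathrm{AMISE}(G)=\frac1{2\pi}\int_0^\pi\eta(\lambda)\,d\lambda,\qquad \eta=\sum_{\alpha,\beta,\gamma,\nu}\mu_{\alpha\beta\gamma\nu}f_{\alpha\nu}f_{\gamma\beta}, \tag{6}$$

*and*

$$\mathrm{CVLL}(G)=\sum_{j=1}^N\left\{\log\det f_j+\mathrm{tr}(I_jf_j^{-1})\right\}+\frac n{2m}\mathrm{AMISE}(G)+o_p\!\left(\frac nm\right). \tag{7}$$

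MYT require three derivatives of $G$ for this result. Subtracting two instances of (7) gives the second comparison.

**Corollary 2.** *If $G_1$ and $G_2$ satisfy the conditions of Theorem 2 and $\mathrm{AMISE}(G_1)>\mathrm{AMISE}(G_2)$, then $P(\mathrm{CVLL}(G_1)>\mathrm{CVLL}(G_2))\to1$.*

## 4 Application to graphical models

Take an undirected graph on $\{1,\dots,r\}$ with $M$ missing edges. Let $V\subset\mathcal H$ consist of the matrices whose entries vanish at the missing edges, so that $\dim V=r^2-2M$.

The characterization of the graph sends a positive definite matrix $y$ to the positive definite matrix $G(y)$ that agrees with $y$ on the diagonal and the edges, and whose inverse vanishes at the missing edges. Equivalently,

$$G(y)^{-1}\in V,\qquad \mathrm{tr}[\{y-G(y)\}B]=0\quad\text{for all }B\in V. \tag{8}$$

**Theorem 3.** *The conditions (8) define a unique, infinitely differentiable map $G$ on the positive definite matrices. If A1–A4 hold and $G$ is in Category II, then (7) holds with*

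$$\mathrm{AMISE}(G)=\frac{r^2-2M}2.$$

The partial correlation graph of Dahlhaus (2000) joins $a\ne b$ exactly when $(f^{-1})_{ab}$ is not identically zero. By (8), a graph is in Category II exactly when it contains this graph. Uniqueness in (8) also gives $G(\bar y)=\overline{G(y)}$, so the symmetry required in Corollary 1 holds. Corollaries 1 and 2 therefore yield the following.

**Corollary 3.** *Under A1–A4, with probability tending to one, a graph in Category II has a smaller CVLL than every graph in Category I and every graph in Category II with more edges. In particular, the minimizer over all graphs is the partial correlation graph with probability tending to one.*

## Discussion

The dependence between Fourier frequencies is dealt with once, in Lemma 1, and never has to be tracked through the nonlinear criterion. That lemma relies on Gaussianity, which MYT also assume. As in their theorems, the dimension is fixed and the bandwidth is nonrandom.

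# APPENDIX

## Proofs

Throughout, $n$ is large, $\sum_j$ runs over $1\le j\le N$, and all bounds are uniform in $j$. Put $U_j=I_j-f_j$ and $\Delta_j=\hat f_j-f_j$.

Lemma 1 below constructs a law $Q$ under which $W_0,\dots,W_N$ are independent Gaussian vectors and $EU_j=0$. It shows that $O_p$ and $o_p$ statements are the same under $Q$ as under the true law. This applies both to A5 and to the conclusions of the theorems, so **we work under $Q$**. Lemma 2 gives

$$E|\Delta_j|^p=O(m^{-p/2})\quad(p\ge1),\qquad \max_j|\Delta_j|=o_p(1). \tag{9}$$

We also use the Gaussian fourth moment formula. If $W$ is a centred complex Gaussian vector with $EWW^*=f$ and $EWW'=0$, then $U=WW^*-f$ satisfies

$$E\,U_{\alpha\beta}U_{\gamma\nu}=f_{\alpha\nu}f_{\gamma\beta}. \tag{10}$$

For $z=(\theta,y)$ let

$$\ell_j(z)=\log\det G(z)+\mathrm{tr}\{I_jG(z)^{-1}\}.$$

Put $z_j=(\theta_0,f_j)$, $\tau=\hat\theta-\theta_0$, $v_j=(\tau,\Delta_j)$ and $w_j=1+|I_j|$. All moments of $w_j$ are bounded, and

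$$\mathrm{CVLL}(G)=\sum_j\ell_j(z_j+v_j). \tag{11}$$

Fix a compact neighbourhood of the curve $\{(\theta_0,f(\lambda))\}$ on which $G$ is positive definite and has the assumed derivatives. By (9) and A5, $\max_j|v_j|=o_p(1)$. Hence, with probability tending to one, this neighbourhood contains all the segments from $z_j$ to $z_j+v_j$.

**Proof of Theorem 1.** The gradient of $\ell_j$ is $O(w_j)$ on this neighbourhood. Replacing $z_j+v_j$ by $z_j$ in (11) therefore changes the sum by

$$O\Big(\max_j|v_j|\sum_jw_j\Big)=o_p(n).$$

The variables $\ell_j(z_j)$ are independent with bounded variances, so

$$\sum_j\ell_j(z_j)=\sum_j\left[\log\det g(\lambda_j)+\mathrm{tr}\{f_jg(\lambda_j)^{-1}\}\right]+O_p(\sqrt n).$$

After subtracting $\sum_j(\log\det f_j+r)$, the sum on the right is $n/2\pi$ times a Riemann sum for $\mathrm{KL}(f,g)$. ∎

**Proof of Theorem 2.** Write $\rho=(2\pi)^{-1}\int_0^\pi\eta\,d\lambda$ and $J_j=J_{\lambda_j}$. Note that $n/m\to\infty$.

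*Step 1. Taylor expansion.* Let $S_j(v)$ and $H_j(v)$ be the first and second derivatives of $t\mapsto\ell_j(z_j+tv)$ at $t=0$. They are a linear and a quadratic form in $v$, whose coefficients are $O(w_j)$ and are functions of $W_j$ alone. For $v=(0,A)$ we write simply $S_j(A)$ and $H_j(A)$.

With $G_t=G(z_j+tv)$ and a dot denoting $d/dt$,

$$\frac d{dt}\ell_j(z_j+tv)=\mathrm{tr}\{(G_t-I_j)G_t^{-1}\dot G_tG_t^{-1}\}.$$

In Category II, $G_0=f_j$, so the factor $G_0-I_j=-U_j$ has mean zero. Using this in the display and in its derivative, we obtain for nonrandom $v$ and $A$

$$ES_j(v)=0,\qquad EH_j(A)=J_j(A). \tag{12}$$

The second derivatives of $\log\det G$ and $G^{-1}$ are uniformly continuous on our compact neighbourhood. Taylor's theorem thus gives

$$\mathrm{CVLL}(G)-\sum_j\ell_j(z_j)=\sum_jS_j(v_j)+\frac12\sum_jH_j(v_j)+o_p(1)\sum_jw_j|v_j|^2. \tag{13}$$

By (9), A5 and the Cauchy–Schwarz inequality, $\sum_jw_j|v_j|^2=O_p(n/m)$. The remainder is therefore $o_p(n/m)$.

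Next we remove $\tau$. The coefficient vectors of the $S_j$ are independent and centred, so $\sum_jS_j((\tau,0))=|\tau|\,O_p(\sqrt n)=O_p(1)$. The terms of $\sum_jH_j(v_j)$ that involve $\tau$ total

$$O\Big(\sum_jw_j(|\tau|^2+|\tau||\Delta_j|)\Big)=O_p\big(\sqrt{n/m}\big).$$

Hence the right side of (13) equals

$$\sum_jS_j(\Delta_j)+\frac12\sum_jH_j(\Delta_j)+o_p(n/m). \tag{14}$$

*Step 2. The linear term.* Lemma 2 writes $\Delta_j=b_j+m^{-1}\sum_lY_{jl}$. Here $b_j=o(m^{-1/2})$ is nonrandom, and $Y_{jl}$ is a centred function of $W_l$ that vanishes for $|l-j|>m/2$. Accordingly,

$$\sum_jS_j(\Delta_j)=\sum_jS_j(b_j)+\frac1m\sum_jS_j(Y_{jj})+\frac1m\sum_j\sum_{l\ne j}S_j(Y_{jl}).$$

The first sum has independent centred terms and variance $o(n/m)$. In the second, only $O(m)$ terms are nonzero by Lemma 2(ii), so it contributes $O_p(1)$.

In the third, $S_j(Y_{jl})$ is a function of $W_j$ and $W_l$ that has mean zero in either variable when the other is fixed. Two such terms are orthogonal unless they have the same unordered pair $\{j,l\}$. There are $O(nm)$ nonzero terms, each with bounded second moment, so this part has second moment $O(nm/m^2)$. Altogether,

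$$\sum_jS_j(\Delta_j)=O_p\big(\sqrt{n/m}\big)=o_p(n/m).$$

*Step 3. The quadratic term.* By (9), $H_j(\Delta_j)$ has second moment $O(m^{-2})$. It depends only on the $W_l$ with $|l-j|\le m/2$, so terms more than $m$ apart are independent. Therefore

$$\mathrm{var}\sum_jH_j(\Delta_j)=O(nm\cdot m^{-2})=O(n/m).$$

It remains to find the mean. The $O(m)$ indices that are not interior in the sense of Lemma 2 contribute $O(1)$. For interior $j$, the form $H_j$ is independent of $\Delta_j$. Hence (12), the independence of the $U_l$, and (10) give

$$EH_j(\Delta_j)=EJ_j(\Delta_j)=J_j(b_j)+\frac1{m^2}\sum_{0<|l-j|\le m/2}EJ_j(U_l)=\frac{\eta(\lambda_j)+o(1)}m.$$

The last step uses $b_j=o(m^{-1/2})$ and $f_l-f_j=O(m/n)$. Since $\eta$ is continuous, summation over $j$ and Chebyshev's inequality yield

$$\sum_jH_j(\Delta_j)=\frac nm\rho+o_p(n/m).$$

Substitution in (14) proves (7) with $\rho$ in place of $\mathrm{AMISE}(G)$.

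*Step 4. The limit of $R_n$.* Replace $\ell_j(z)$ by $\frac12\mathrm{tr}[\{(G(z)-f_j)f_j^{-1}\}^2]$. This nonrandom function has value and gradient zero at $z_j$, and its Hessian in $y$ there is $J_j$. Steps 1 and 3 apply with $S_j=0$ and $H_j(A)=J_j(A)$, and give $R_n=\rho+o_p(1)$. Thus $\mathrm{AMISE}(G)=\rho$. ∎

**Proof of Theorem 3.** For positive definite $y$, consider $\mathrm{tr}(Ky)-\log\det K$ on the convex set of positive definite $K\in V$. It tends to infinity when an eigenvalue of $K$ tends to $0$ or $\infty$. Its Hessian $B\mapsto\mathrm{tr}(BK^{-1}BK^{-1})$ is positive definite. It therefore has exactly one critical point, which is a smooth function of $y$ by the implicit function theorem. The critical point equations are (8) with $G(y)=K^{-1}$. This proves the first assertion, and Theorem 2 applies in Category II.

Fix $\lambda$, write $f=f(\lambda)$ and $D=D_\lambda$, and give $\mathcal H$ the inner product

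$$\langle A,B\rangle=\mathrm{tr}(Af^{-1}Bf^{-1}).$$

Differentiating (8) at $y=f=G(f)$ in the direction $A$ gives

$$DA\in fVf,\qquad \langle A-DA,\,fBf\rangle=0\quad\text{for all }B\in V.$$

Thus $D$ is the orthogonal projection onto $fVf$, a subspace of dimension $d=r^2-2M$. Let $B_1,\dots,B_d$ be an orthonormal basis of it.

For $U$ as in (10), that formula says that $E\langle U,B\rangle^2=\langle B,B\rangle$ for every $B\in\mathcal H$. By (5), (6) and (10),

$$\eta(\lambda)=EJ_\lambda(U)=E\langle DU,DU\rangle=\sum_{i=1}^dE\langle U,B_i\rangle^2=d.$$

Hence $\mathrm{AMISE}(G)=d/2$. ∎

## Lemmas

**Lemma 1.** *Assume A1–A3, and let $P=P_n$ be the law of $(X_1,\dots,X_n)$. There is a centred Gaussian law $Q=Q_n$ on $\mathbb R^{nr}$ with the following properties.*

*(i) Under $Q$, the vectors $W_0,\dots,W_N$ are independent, $EW_jW_j^*=f_j$ for all $j$, and $EW_jW_j'=0$ for $0<j<n/2$.*

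*(ii) For any events $A_n$, $P(A_n)\to0$ if and only if $Q(A_n)\to0$. Consequently, $O_p$ and $o_p$ statements about functions of the sample are the same under $P$ and $Q$.*

**Proof of (i).** Let $\Gamma_h=\int_{-\pi}^\pi e^{ih\lambda}f(\lambda)\,d\lambda$ be the autocovariances. Parseval's identity for the bounded derivative of $f$ gives $\sum_hh^2|\Gamma_h|^2<\infty$, and hence $\sum_h|\Gamma_h|<\infty$. Put

$$C_h=\sum_{l\in\mathbb Z}\Gamma_{h+ln}=\frac{2\pi}n\sum_{k=0}^{n-1}e^{ih\lambda_k}f_k.$$

The block matrices $T=(\Gamma_{s-t})$ and $C=(C_{s-t})$, $1\le s,t\le n$, are real and symmetric. By A2 and A3, the eigenvalues of $2\pi f(\lambda)$ have a lower bound $c>0$. By the continuous and discrete Parseval identities, $c$ is also a lower bound for the eigenvalues of $T$ and $C$.

We have $P=N(0,T)$, and we take $Q=N(0,C)$. Under $Q$, orthogonality of the exponentials gives $EW_jW_k^*=f_j$ if $j\equiv k\pmod n$, and $0$ otherwise. Since $\overline{W_k}=W_{-k}$ and the $W_j$ are jointly Gaussian, (i) follows.

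**Proof of (ii).** For $|h|<n$ and $l\ne0$ we have $|h+ln|\ge|l|(n-|h|)$. The Cauchy–Schwarz inequality then gives

$$|C_h-\Gamma_h|^2\le\frac{\pi^2}{3(n-|h|)^2}\sum_{l\ne0}(h+ln)^2|\Gamma_{h+ln}|^2.$$

Each integer equals $h+ln$ for at most two values of $h$ with $|h|<n$. Therefore

$$|T-C|^2=\sum_{|h|<n}(n-|h|)\,|C_h-\Gamma_h|^2\le\frac{2\pi^2}3\sum_{u\in\mathbb Z}u^2|\Gamma_u|^2.$$

So the Kullback–Leibler divergences between the two Gaussian laws are bounded in $n$:

$$\mathcal K(P,Q)+\mathcal K(Q,P)=\frac12\mathrm{tr}\{(T-C)C^{-1}(T-C)T^{-1}\}\le\frac{|T-C|^2}{2c^2}=O(1).$$

Jensen's inequality, applied on an event $A$ and on its complement, gives

$$P(A)\log\frac1{Q(A)}\le\mathcal K(P,Q)+\log2.$$

Thus $Q(A_n)\to0$ implies $P(A_n)\to0$, and the converse follows by symmetry. This transfers $o_p$ statements. It also transfers $O_p$ statements, because $Z_n=O_p(1)$ exactly when the probability of $|Z_n|>t_n$ tends to zero for every sequence $t_n\to\infty$. ∎

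**Lemma 2.** *Assume A1–A4 and work under $Q$. For $1\le j\le N$,*

$$\Delta_j=b_j+\frac1m\sum_{l=0}^NY_{jl},$$

*where $b_j=o(m^{-1/2})$ is nonrandom and the following hold.*

*(i) $Y_{jl}$ is a centred function of $W_l$, has bounded moments of every order, and vanishes for $|l-j|>m/2$.*

*(ii) Call $j$ interior if $m/2<j<(n-m)/2$; all but $O(m)$ indices are interior. For interior $j$, $Y_{jj}=0$ and $Y_{jl}=U_l$ for $0<|l-j|\le m/2$.*

*(iii) The bounds (9) hold.*

**Proof.** Put $b_j=m^{-1}\sum_{0<|k|\le m/2}(f_{j+k}-f_j)$. This is $O(m/n)$ by A3. It is $O(m^2/n^2)$ if $f$ is twice continuously differentiable, since the linear terms cancel. In either case of A4, $b_j=o(m^{-1/2})$.

Let $Y_{jl}$ be the sum of those $U_{j+k}$, $0<|k|\le m/2$, for which $j+k\equiv\pm l\pmod n$. It has at most two terms, each equal to $U_l$ or $\overline{U_l}$. Reflecting $j+k$ at $0$ or $n/2$ into $[0,n/2]$ does not increase its distance from $j$, and no reflection occurs for interior $j$. This proves (i) and (ii).

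Each real coordinate of $\sum_lY_{jl}$ is a sum of at most $m$ independent centred variables with bounded moments. Expand its $p$th power for even $p$. A product has mean zero unless every index in it occurs at least twice, and only $O(m^{p/2})$ products remain. Hence $E|\Delta_j|^p=O(m^{-p/2})$ for even $p$, and then for all $p\ge1$ by Hölder's inequality. Finally, for any $\delta>0$ and $p>2/\epsilon$,

$$Q\Big(\max_j|\Delta_j|>\delta\Big)=O(nm^{-p/2})\to0.\qquad∎$$
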